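# A Complexity Trichotomy for Capacitated Multi-Item Lot-Sizing with Partially Ranked Holding Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider multi-item lot-sizing with a joint fixed ordering cost, a uniform hard capacity, and nonnegative linear holding costs that depend on the item and the period. The problem is known to be polynomially solvable when one ranking of the items by holding cost is valid in all periods. In general it is strongly NP-hard and has a 2-approximation algorithm. We ask what happens when the items are only *partially* ranked.

We answer this for every class of partial orders that is closed under deleting items. If only the two most expensive items may be incomparable, the problem is polynomially solvable. For every other class it is NP-hard, already with three items. It has a fully polynomial time approximation scheme (FPTAS) if the class excludes two large, mutually incomparable sets of items, and it is strongly NP-hard otherwise. In particular, two items can be planned optimally in polynomial time, any fixed number of items admits an FPTAS, and two totally ranked product families give a strongly NP-hard problem.

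# 1 Introduction

When several products share a truck or a production run, a planner who is short of capacity has to decide which of them to order early. If one product is always cheaper to store than another, it should go first. The decision is harder when holding costs cross. For example, chilled goods may be the expensive ones in summer and frost-sensitive goods in winter.

The complexity of the resulting *capacitated multi-item lot-sizing problem* is understood at two extremes. Anily, Tzur and Wolsey [2] solved it in polynomial time under a monotonicity assumption, namely that the items can be totally ranked by holding cost in the same way for all periods. Levi, Lodi and Sviridenko [12] proved that it is strongly NP-hard without this assumption, and gave a 2-approximation algorithm. Their reduction uses an unbounded number of items with unrelated holding costs. It says nothing about a few items, or about many items that are ranked apart from a few exceptions.

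In this paper, we ask *which comparisons between holding costs are needed* for an efficient algorithm, and we give a complete classification. It has three notable consequences: (i) the two most expensive items may cross without loss of polynomial solvability, but no other pair may; (ii) for any fixed number of items, and for much larger classes, the factor 2 can be replaced by an FPTAS; (iii) the problem is strongly NP-hard for two product families, each of which satisfies the monotonicity assumption.

**The model.** There are $N$ items and $T$ periods. The demand $d_{it}$ of item $i$ in period $t$ must be ordered no later than $t$. An order in period $t$ costs $K_t$ and contains at most $C$ units, in any mix of items. At most one order is placed per period. Keeping a unit of item $i$ from period $t$ to period $t+1$ costs $h_{it}$. All data are nonnegative integers, and we minimize the sum of the ordering and holding costs. We assume that the instance is feasible, and write $OPT$ for its optimal cost, $D$ for its total demand and $n$ for its encoding length.

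A *ranking* is a strict partial order $\succ$ on the items. If $i\succ j$, we say that $i$ is *above* $j$. An instance *obeys* the ranking if $i\succ j$ implies $h_{it}\ge h_{jt}$ for all $t$. Comparing the holding cost vectors, with ties broken by index, gives a ranking in which two items are incomparable exactly when their costs cross.

A *class* $\mathcal P$ is a set of rankings that is closed under renaming and deleting items. The input of the problem $LS(\mathcal P)$ is a ranking in $\mathcal P$ together with an instance that obeys it.

**Literature review.** Florian and Klein [7] solved the single-item problem with uniform capacities. Anily and Tzur [1] gave a dynamic program for a fixed number of items with stationary costs. Totally ranked items are handled by the linear program of [2] and, for unit demands and nonuniform capacities, by the dynamic program of Even et al. [6]. Without a ranking, the best published guarantees that we know of are 2 for uniform capacities [12] and 10 for nonuniform capacities [13].

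Van Hoesel and Wagelmans [15] gave an FPTAS for a single item with nonuniform capacities. Paul and Williamson [14] extended it to Monge costs, which cover several items with *identical* holding costs, and outlined a variant with two classes of demands. Bitran and Yanasse [3] proved NP-hardness for two items with separate setups, which our model does not have. We are not aware of an earlier polynomial algorithm for two items with arbitrary holding costs, or of a hardness proof or an FPTAS for three.

**Our results and techniques.** Call a ranking *almost total* if its items can be numbered so that $i\succ j$ for all $i<j$, except possibly for $(i,j)=(1,2)$. An *$m$-biclique* consists of two disjoint sets of $m$ items each, such that every item of one set is incomparable with every item of the other. Theorem 4.7 states the following for every class $\mathcal P$.

1. If all rankings in $\mathcal P$ are almost total, then $LS(\mathcal P)$ is polynomially solvable.
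2. Otherwise, if for some $m$ no ranking in $\mathcal P$ has an $m$-biclique, then $LS(\mathcal P)$ is NP-hard and has an FPTAS.
3. In the remaining case, $LS(\mathcal P)$ is strongly NP-hard.

Besides a fixed number of items, the FPTAS covers any number of totally ranked items together with a fixed number of unrestricted ones. It also covers instances in which each item crosses a bounded number of others. For $N$ unrestricted items it runs in time $2^{O(N^2)}(n/\varepsilon)^{O(N)}$. Under the Exponential Time Hypothesis, the exponent of $n/\varepsilon$ is optimal up to a factor $O(\log N)$.

The FPTAS faces two obstacles. The first is that the inventory vector has $N$ coordinates. We decompose an optimal solution along both time and the ranking, into pieces that exchange flow with the rest at a bounded number of nodes. This extends the regeneration intervals of [7] and the nested structure of totally ranked items used in [2, 6].

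The second obstacle is that inventories cannot simply be rounded. Rounding down leaves demand unmet, and rounding up needs capacity that may not exist. We therefore work with paid *upper bounds* on inventories, which can be raised without using capacity. After a small increase, the cut conditions of a piece are captured by polynomially many hyperplanes, and it suffices to keep one partial solution per cell of their arrangement. Trimming lists of partial solutions goes back to Ibarra and Kim [10], and describing a subnetwork by its terminal cuts follows Hagerup et al. [9].

Section 2 contains the hardness results. Section 3 develops the decomposition, and Section 4 gives the algorithms and the classification.

# 2 Complexity

Both reductions borrow a device from [12], in which the ordering costs cancel a common trend in the holding costs.

**Theorem 2.1** *The problem is strongly NP-hard even if $C=3$ and the items form two families, each of which is totally ranked.*

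**Proof:** We reduce from PLANAR EXACT COVER BY 3-SETS, which is NP-complete [5]. We are given elements and triples of elements, with a planar bipartite incidence graph. The question is whether some of the triples partition the elements. We may assume that every element lies in a triple.

We first turn the graph into a time line. Draw it in the plane, together with a spanning tree of its dual. For each edge that this tree does not cross, add a piece of the dual edge that starts at one of its ends and stops just after the crossing. The resulting tree crosses every edge exactly once. The boundary of a thin neighborhood of this tree is a simple closed curve that crosses every edge exactly twice.

Call these crossings *ports*. Assign the two ports of an edge to its two endpoints, each to the nearer one along the edge. List the ports in their order along the curve. For each triple $S$, insert an *extra period* directly after one of the ports of $S$. The ports and the extra periods, in this order, are the periods $1,\dots,T$.

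Consider two partitions of the periods. The first has one part for each vertex, consisting of its ports and, for a triple, its extra period. The second has one part for each edge, consisting of its two ports, and has the extra periods as singletons. The curve cuts the graph into disjoint stars on one side and disjoint edge segments on the other. Hence both partitions are *noncrossing*: there are no $s_1<s_2<s_3<s_4$ with $s_1,s_3$ in one part and $s_2,s_4$ in another.

Each partition yields one family, with an item for each part. Number the parts by increasing first period. Let $c(s)$ be the number of the part containing $s$, and let $\nu(s)=\max_{r\le s}c(r)$. Define
$$g_i(s)=c(s)-i+T\,(i-\nu(s))^+ .$$
Let $t_i$ be the last period of part $i$. We claim that for $s\le t_i$ we have $g_i(s)\ge0$, with equality exactly on part $i$.

If $s$ precedes part $i$, then $\nu(s)<i$, and so $g_i(s)\ge1-i+T>0$. Otherwise $g_i(s)=c(s)-i$. Here $c(s)<i$ is impossible, since the first periods of parts $c(s)$ and $i$, followed by $s$ and $t_i$, would cross. This proves the claim.

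The holding costs are
$$h_{it}=T+g_i(t)-g_i(t+1)=T+c(t)-c(t+1)+T\big(\min\{i,\nu(t+1)\}-\min\{i,\nu(t)\}\big).$$
They lie between $0$ and $3T$ and are nondecreasing in $i$, so the family is totally ranked. Item $i$ has demand only in period $t_i$. This demand is 3 for a triple, 1 for an element or an edge, and 0 for a singleton of the second partition. A unit ordered in period $s$ incurs holding cost $T(t_i-s)+g_i(s)$.

Finally, put an item $0$ at the top of the first family, with $h_{0t}=3T$ and a demand of 2 at every port. Let $C=3$ and $K_s=3Ts$. All numbers are polynomially bounded.

In a feasible solution, let $y_s$ indicate an order in period $s$, and let $x_{is}$ and $I_{is}$ be the order quantities and ending inventories. With $V=T\sum_{i,t}t\,d_{it}$, its cost equals
$$V+T\sum_s s\Big(3y_s-\sum_i x_{is}\Big)+\sum_{i\ne0}\sum_{s\le t_i}g_i(s)x_{is}+2T\sum_t I_{0t}.$$
The cost is therefore at most $V$ exactly when all orders are full, item $0$ is never held, and every other item is ordered only within its part. Equivalently, the items other than $0$ are ordered within their parts so that each port receives exactly one unit and each extra period receives 0 or 3 units.

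Consider such a solution, and *select* a triple $S$ if its extra period has an order. Only the item of $S$ can be ordered there. If $S$ is selected, its item is used up, so its three ports receive the items of its three edges. The opposite ports must then receive the items of its three elements. If $S$ is not selected, its item fills its three ports, and the edge items fill the opposite ports. Thus the item of an element is ordered once for each selected triple containing it. Its demand is 1, so the selected triples form an exact cover.

Conversely, the same assignment turns an exact cover into a solution of cost $V$. ■

**Theorem 2.2** *The problem is NP-hard for three items, even if one of them is above the other two.*

**Proof:** Let $k\ge2$, and let $a_1,\dots,a_r$ be positive integers with sum $kA$. We encode the question whether they can be split into $k$ groups of sum $A$, using items $0,1,\dots,k$. For $k=2$ this is the NP-complete PARTITION problem.

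Let $T=kr$, $C=kA+1$ and $M=3TC(r+1)+1$. *Block* $j$ consists of the periods $(j-1)k+1,\dots,jk$. Item $0$ has demand $C-a_j$ in period $jk$. Its holding cost is 2 within a block and $M$ between blocks.

Each item $i\ge1$ has demand $A$ in period $T$. Let $g_i(s)=0$ if $s\equiv i\pmod k$, and $g_i(s)=1$ otherwise. Set $h_{it}=1+g_i(t)-g_i(t+1)$. These costs lie in $\{0,1,2\}$, so item $0$ is above all other items. For $s$ in block $j$, set
$$K_s=M-2(jk-s)(C-a_j)-(T-s)a_j\ \ge\ M-3TC.$$

Let $V=rM-(k-1)A$, and suppose that $OPT\le V$. Take an integral optimal solution. The total demand is $rC$, so there are at least $r$ orders. An additional order, or a unit of item $0$ held between blocks, would bring the cost to at least $(r+1)(M-3TC)>V$. Hence each block $j$ has exactly one order, consisting of $C-a_j$ units of item $0$ and $a_j$ other units.

A unit of item $i\ge1$ ordered in period $s$ has holding cost $T-s+g_i(s)-g_i(T)$. Every solution of the form just described therefore costs
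$$V+\sum_{i\ge1}\sum_s g_i(s)x_{is}.$$
This is at most $V$ exactly when, in each block $j$, all $a_j$ units belong to the item congruent to the order period. Such a solution splits the integers into $k$ groups of sum $A$. Conversely, every such split gives a solution of cost $V$. ■

**Corollary 2.3** *Under the Exponential Time Hypothesis, there is no $(1+\varepsilon)$-approximation scheme with running time $f(N)(n/\varepsilon)^{o(N/\log N)}$ for a computable function $f$.*

**Proof:** Jansen et al. [11] showed that, under this hypothesis, bin packing with $k$ bins and unary input of length $\ell$ cannot be solved in time $f(k)\ell^{o(k/\log k)}$. Add unit sizes until the bins must be filled exactly, and apply the reduction above. Then $N=k+1$, and $n$ and $V$ are polynomial in $\ell$. Since $OPT$ is an integer, taking $\varepsilon=1/(V+1)$ decides whether $OPT\le V$. ■

# 3 A Ranking-Based Decomposition

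With the variables used above, the problem is
$$\min\ \sum_t K_ty_t+\sum_{i,t}h_{it}I_{it}\tag{1}$$
subject to
$$I_{i,t-1}+x_{it}=d_{it}+I_{it}\qquad\text{for all } i,t,\tag{2}$$
$$\sum_i x_{it}\le Cy_t\qquad\text{for all } t,\tag{3}$$
$$x,I\ge0,\qquad I_{i0}=I_{iT}=0,\qquad y\in\{0,1\}^T.\tag{4}$$

For fixed $y$ this is a network flow problem. The network has *order nodes* $o_t$ with supply at most $Cy_t$, and *item nodes* $(i,t)$ with demand $d_{it}$. The *order arc* $o_t\to(i,t)$ carries $x_{it}$. The *stock arc* $(i,t)\to(i,t+1)$ carries $I_{it}$ and has cost $h_{it}$. We write $d_i(s,t]=\sum_{s<r\le t}d_{ir}$, and $L(i)$ for the set of items below $i$.

**Lemma 3.1** *There is an integral optimal solution $(x^*,I^*,y^*)$ with the following properties.*

*(a) If $I^*_{i,t-1}>0$, then $\sum_jx^*_{jt}=Cy^*_t$.*

*(b) If $I^*_{i,t-1}>0$ and $i\succ j$, then $x^*_{jt}=0$.*

*(c) If two items are both ordered in each of two periods $s<t$, then one of them has zero inventory at the end of some period in $[s,t)$.*

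**Proof:** Fix an optimal $y^*$. Among the optimal points of (1)–(4) for this $y^*$, choose a vertex that minimizes $\sum_{i,t}(1+|L(i)|)I_{it}$. It is integral, because the constraints describe a network flow.

Suppose that $I^*_{i,t-1}>0$, and let $s<t$ be the last earlier period in which $i$ is ordered. Then $I^*_{ir}>0$ for $s\le r<t$. If (a) fails, postpone a small amount of $i$ from $s$ to $t$. If (b) fails, do the same, and also advance an equal amount of $j$ from $t$ to $s$. Either change is feasible, does not increase (1), and decreases the second objective. This is a contradiction.

If (c) fails, the two items can be exchanged between $s$ and $t$ in both directions, which is impossible at a vertex. ■

We fix this solution for the rest of the paper. It is used only in the analysis.

## 3.1 Numbering the items

Given a numbering of the items, let $F_0=W_0=\emptyset$, and for $k=1,\dots,N$ let
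$$F_k=\{i\le k:\ i\succ j\text{ for all }j>k\},\qquad W_k=\{1,\dots,k\}\setminus F_{k-1}.$$
Note that $F_{k-1}\subseteq F_k$. The *spread* of the numbering is $w=\max_k|W_k|$, which is at most $N$. The numbering need not follow the ranking.

The next lemma is a variant of a pathwidth bound for incomparability graphs due to Dujmović, Joret and Wood [4]. We prove the form that we need.

**Lemma 3.2** *If the ranking has no $m$-biclique, a numbering of spread at most $(2m-1)^2$ can be found in polynomial time.*

**Proof:** Sort the items as $i_1,\dots,i_N$ by nonincreasing $|L(\cdot)|$. Let $A_0=\emptyset$, and let $A_l$ be the complement of $L(i_1)\cap\dots\cap L(i_l)$. These sets increase with $l$, and $A_l$ contains $i_1,\dots,i_l$. Number the items so that each $A_l$ is an initial segment.

Let $k\in A_l\setminus A_{l-1}$. The items $i_1,\dots,i_{l-1}$ lie in $A_{l-1}$ and are above everything outside it, so they belong to $F_{k-1}$. Hence $W_k$ is contained in $X=A_l\setminus\{i_1,\dots,i_{l-1}\}$.

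Suppose that $X$ contains a chain $j_1\succ\dots\succ j_{2m}$. Some $i\in\{i_1,\dots,i_l\}$ is not above $j_{2m}$, and so it is above no member of the chain. By the sorting,
$$|L(i)|\ge|L(j_1)|\ge|L(j_{m+1})|+m.$$
Thus $L(i)\setminus L(j_{m+1})$ has at least $m$ items. None of them is below any of $j_{m+1},\dots,j_{2m}$. None is equal to or above a member of the chain, since $i$ would then be above that member. We have found an $m$-biclique, a contradiction.

An antichain of size $2m$ would also contain an $m$-biclique. By Dilworth's theorem, $|X|\le(2m-1)^2$. ■

## 3.2 Boxes

For $0\le k<N$, call $t\in\{1,\dots,T+1\}$ a *$k$-break* if $I^*_{i,t-1}=0$ for all $i\in F_k$. The *$N$-breaks* are defined to be $1$ and $T+1$. Every period is a $0$-break, and every $k$-break is a $(k-1)$-break. By Lemma 3.1(b),
$$\text{if $t$ is not a $k$-break, then } x^*_{jt}=0\text{ for all }j>k.\tag{5}$$

The *box* $(k,a,b)$ is the subnetwork induced by the nodes $o_t$ and $(i,t)$ with $a\le t\le b$ and $i\le k$. For $k=0$ we allow only $a=b$. Its *terminals* are $o_a$ and the nodes $(i,a)$ and $(i,b)$ with $i\in W_k$. There are at most $2w+1$ terminals.

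A box with $k\ge1$ is *regular* if $a$ and $b+1$ are $(k-1)$-breaks and $(a,b]$ contains no $k$-break. All boxes $(0,a,a)$ are also called regular. The whole network $(N,1,T)$ is a regular box.

For a node $v$ of a box $Q$, let $z^Q_v$ be the optimal flow from $v$ to nodes outside $Q$, minus the optimal flow from such nodes to $v$.

**Lemma 3.3** *Let $Q=(k,a,b)$ be regular. Then $z^Q$ vanishes outside the terminals. If $k\ge1$, then one of the following holds.*

*(a) For some $c\in(a,b]$, the boxes $(k,a,c-1)$ and $(k,c,b)$ are regular, and $I^*_{i,c-1}=0$ for all $i\in F_{k-1}$.*

*(b) The box $(k-1,a,b)$ is regular, and $I^*_{kt}=I^*_{kb}+d_k(t,b]$ for $a\le t\le b$.*

**Proof:** For $k=0$ the only node is a terminal, so let $k\ge1$. The items of $F_{k-1}$ have no inventory entering period $a$ or leaving period $b$. By (5), no order in $(a,b]$ contains an item $j>k$. This proves the first statement.

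If $(a,b]$ contains a $(k-1)$-break $c$, then (a) follows from the definitions. Otherwise $(k-1,a,b)$ is regular; note that for $k=1$ this case forces $a=b$. By (5), item $k$ is then not ordered in $(a,b]$, which gives (b). ■

Applying the lemma repeatedly to $(N,1,T)$ gives a tree of regular boxes, the *decomposition tree*. It has $T$ leaves and $T-1$ boxes with two children. For each $k\ge1$, the boxes with one child have disjoint time intervals. The tree therefore has at most $3NT$ boxes.

# 4 The List Algorithm with Inflation

We now describe a dynamic program that keeps a short list of partial solutions for every box. One choice of its parameters gives the FPTAS, and another gives the exact algorithm.

## 4.1 Building the Lists

A *plan* $p=(y,u)$ for a box consists of a value $y_t\in\{0,1\}$ for each of its periods and a bound $u_e\in[0,\infty]$ for each of its stock arcs $e$. Order arcs have bound $\infty$. The cost of the plan is $\sum_tK_ty_t+\sum_eh_eu_e$, where $0\cdot\infty=0$.

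Let $\beta_v=d_{it}$ for $v=(i,t)$, and let $\beta_v=-Cy_t$ for $v=o_t$. Let $z$ be a real vector on the terminals, extended by zero to the other nodes. The plan *supports* $z$ if the box has a nonnegative flow within the bounds whose net inflow at every node $v$ is at least $\beta_v+z_v$. This can be tested by a maximum flow computation.

For $\Delta>0$, the *inflation* $p^+$ is obtained by adding $\Delta/h_e$ to the bound of each stock arc $e$, where $\Delta/0=\infty$. For $\Delta=0$ we set $p^+=p$. Inflation increases the cost by at most $NT\Delta$.

The parameters of the algorithm are $\Delta$, a finite set $G$ of nonnegative integers, and a finite set $\Theta(Q)$ of *test vectors* on the terminals of each box $Q$.

**The List Algorithm.** Process all boxes $Q=(k,a,b)$ by increasing $k$, and for equal $k$ by increasing $b-a$.

1. **Candidates.** For $k=0$, the candidates are the two plans $y_a=0$ and $y_a=1$. For $k\ge1$, they are all plans obtained in one of two ways.
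   - *Join.* Choose $c\in(a,b]$ and listed plans for $(k,a,c-1)$ and $(k,c,b)$. Give the arc $(i,c-1)\to(i,c)$ any bound in $G$ if $i\in W_k$, and the bound 0 if $i\in F_{k-1}$.
   - *Extend.* Choose a listed plan for $(k-1,a,b)$, if this box exists, and a number $g\in G$. Give each arc $(k,t)\to(k,t+1)$ of $Q$ the bound $g+d_k(t,b]$.
2. **Selection.** For each $z\in\Theta(Q)$, find a cheapest candidate $q$ such that $q^+$ supports $z$. If there is one, put $q^{++}$ on the list of $Q$.

At the end, take a cheapest listed plan for $(N,1,T)$ that supports the zero vector. Return an optimal solution of (1)–(4) with $y$ fixed as in that plan.

Call $G$ an *$\varepsilon$-grid* if it meets the interval $[I^*_{it},(1+\varepsilon)I^*_{it}]$ for all $i$ and $t$. Call two vectors on the terminals of $Q$ *$H$-close* if, whenever a plan $p$ of cost at most $H$ supports one of them, $p^+$ supports the other.

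**Lemma 4.1** *Let $\varepsilon,\Delta\ge0$ and $H=(1+\varepsilon)OPT+6N^2T^2\Delta$. Suppose that $G$ is an $\varepsilon$-grid, and that each regular box $Q$ has a test vector that is $H$-close to $z^Q$. Then the algorithm returns a feasible solution of cost at most $H$.*

**Proof:** For a box $Q$ of the decomposition tree, let $OPT(Q)$ be the cost of the optimal solution on the orders and stock arcs of $Q$. Let $\sigma(Q)$ be the number of boxes in its subtree. We show by induction that some listed plan for $Q$ supports $z^Q$ and costs at most
$$H(Q)=(1+\varepsilon)OPT(Q)+2NT\Delta\,\sigma(Q)\ \le\ H.$$

We first find a candidate $p$ that supports $z^Q$ and costs at most $H(Q)-2NT\Delta$. At a leaf, take $y_a=y^*_a$. Otherwise, join or extend the plans that the induction gives for the children. Call an arc of $Q$ *new* if it lies in no child. By Lemma 3.3, we can choose the numbers in $G$ so that each new stock arc has a bound between its optimal flow and $1+\varepsilon$ times that flow. This gives the cost bound.

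To see that $p$ supports $z^Q$, use the supporting flows in the children and the optimal flow on the new arcs. At a node $v$ of a child $Q'$, the new arcs have net inflow $z^Q_v-z^{Q'}_v$. The total net inflow at $v$ is therefore at least $\beta_v+z^Q_v$. At a node in no child, all incident arcs of $Q$ are new, and the requirement follows from (2).

Now let $z$ be a test vector that is $H$-close to $z^Q$. Then $p^+$ supports $z$, so the candidate $q$ selected for $z$ costs no more than $p$. The plan $q^+$ supports $z$ and costs at most $H$. Hence $q^{++}$ supports $z^Q$, and it costs at most $H(Q)$. This completes the induction.

At the root, $z^Q=0$. A flow that supports the zero vector meets all demands within the order capacities. Cancelling any surplus along paths from the order nodes gives a solution of (2)–(4) that costs no more than the plan. ■

## 4.2 Choosing the Test Vectors

The vector $z^Q$ may take exponentially many values, and a change of one unit may destroy feasibility. Nevertheless, polynomially many test vectors suffice when the number of terminals is fixed. This is where we use that the capacities are uniform.

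**Lemma 4.2** *Let $Q=(k,a,b)$ have $r$ terminals, let $H,\Delta>0$, and put*
$$\mu=2^r(T+1)^3(NT+1)(H/\Delta+NT+1).$$
*There is a set of at most $(2\mu+1)^r$ vectors such that every vector in $\mathbb R^r$ is $H$-close to one of them. It can be computed in time polynomial in $\mu^r$ and the encoding length of the data.*

**Proof:** For a plan $p=(y,u)$ and a set $Z$ of nodes of $Q$, define
$$\mathrm{ex}_p(Z)=d(Z)-C\sum_{o_t\in Z}y_t-\sum_{e\text{ enters }Z}u_e .$$
Here $d(Z)$ is the total demand in $Z$, and the last sum is over arcs of $Q$. By Gale's feasibility theorem [8], $p$ supports $z$ if and only if
$$\mathrm{ex}_p(Z)+z(Z)\le0\qquad\text{for all }Z.\tag{6}$$

We define a family of inequalities that does not depend on the plan. Choose the following:

- a set $U$ of terminals;
- a set $S$ that is the union of an initial and a final segment of $[a,b]$, either of which may be empty;
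- a value $\eta$ that is a positive holding cost or $\infty$.

Call the order arcs, and the stock arcs of cost less than $\eta$, *cheap*. Remove the terminals outside $U$, the nodes $o_t$ with $t\notin S$, and all nodes reachable from these along cheap arcs. Let $Z(U,S,\eta)$ be the set of remaining nodes. No cheap arc enters it.

The family consists of all inequalities $z(U)+\gamma\le0$ with
$$\gamma=d(Z(U,S,\eta))-lC-j\Delta/\eta,\tag{7}$$
for integers $0\le l\le T$ and $0\le j\le H/\Delta+NT$. Here $1/\infty=0$. There are at most $\mu$ such inequalities.

Call two vectors *equivalent* if they satisfy the same inequalities of the family. Each equivalence class is a union of faces of an arrangement of at most $\mu$ hyperplanes in $\mathbb R^r$, so there are at most $(2\mu+1)^r$ classes. We find a point in each class by adding the inequalities one at a time, and testing both sides of each current class by linear programming. It remains to prove that equivalent vectors are $H$-close.

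Suppose that $p$ costs at most $H$ and supports $z$, while $p^+$ does not support $z'$. We find an inequality of the family that separates $z$ from $z'$. By (6), some set $Z$, with terminal set $U$, satisfies
$$\mathrm{ex}_{p^+}(Z)+z'(U)>0.\tag{8}$$
Among all sets with terminal set $U$, choose $Z$ to maximize $\mathrm{ex}_{p^+}(Z)$.

Let $S=\{t:o_t\in Z\}$. By (8), no arc with infinite bound enters $Z$. In particular, every node of $Z$ belongs to a period in $S$. Split $Z$ into parts according to the maximal intervals of $S$. No arc joins two parts, so $\mathrm{ex}_{p^+}$ is additive over them. A part $Z'$ whose interval contains neither $a$ nor $b$ has no terminals. Since $p$ supports $z$, it satisfies $\mathrm{ex}_{p^+}(Z')\le\mathrm{ex}_p(Z')\le0$. After deleting all such parts, $Z$ is still a maximizer, and $S$ is the union of an initial and a final segment.

Let $\eta$ be the least cost of a stock arc entering $Z$, or $\infty$ if there is none. Arcs of cost zero have infinite bounds in $p^+$, so $\eta>0$. If $\eta$ is finite, inflation adds $\Delta/\eta$ to an arc entering $Z$. In either case,
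$$\mathrm{ex}_p(Z)\ge\mathrm{ex}_{p^+}(Z)+\Delta/\eta.\tag{9}$$

Let $Z_0=Z(U,S,\eta)$ and $\psi=d(Z_0)-C\sum_{t\in S}y_t$. No cheap arc enters $Z$, so $Z\subseteq Z_0$. Thus $Z_0$ has the same terminals and the same order nodes as $Z$. Every arc entering $Z_0$ costs at least $\eta$, and $p^+$ costs at most $H+NT\Delta$. Using the choice of $Z$, we obtain
$$\psi-(H+NT\Delta)/\eta\ \le\ \mathrm{ex}_{p^+}(Z_0)\ \le\ \mathrm{ex}_{p^+}(Z)\ \le\ \psi.\tag{10}$$

By (9) and (10), some number $\gamma=\psi-j\Delta/\eta$ of the form (7) satisfies $\mathrm{ex}_{p^+}(Z)\le\gamma\le\mathrm{ex}_p(Z)$. Now (6) gives $z(U)+\gamma\le0$, while (8) gives $z'(U)+\gamma>0$. Hence $z$ and $z'$ are not equivalent. ■

**Theorem 4.3** *Given a numbering of spread $w$ and $0<\varepsilon\le1$, a solution of cost at most $(1+\varepsilon)OPT$ can be found in time $(2^wn/\varepsilon)^{O(w)}$. In particular, for each fixed $m$ there is an FPTAS for instances that obey a ranking with no $m$-biclique.*

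**Proof:** The 2-approximation algorithm of [12] gives a solution of cost $B$, where $OPT\le B\le2\,OPT$. If $B=0$, we are done. Otherwise let $\Delta=\varepsilon B/(6N^2T^2)$, and take the test vectors of Lemma 4.2 for the cost bound $3B$.

Let $G$ consist of 0 and the numbers $\lfloor(1+\varepsilon)^l\rfloor$ for $0\le l\le\lceil\log_{1+\varepsilon}D\rceil$. This is an $\varepsilon$-grid because $I^*$ is integral. Since $(1+\varepsilon)OPT+\varepsilon B\le3B$, Lemma 4.1 applies and gives a solution of cost at most $(1+3\varepsilon)OPT$. Replacing $\varepsilon$ by $\varepsilon/3$ gives the guarantee.

There are $O(NT^2)$ boxes. Each has at most $2w+1$ terminals, and hence $(2^wn/\varepsilon)^{O(w)}$ test vectors and listed plans. A candidate is determined by at most two listed plans and at most $w$ elements of $G$. Every finite bound in a plan is an integer at most $3D$ plus at most $6NT$ increments $\Delta/h_e$, so all numbers have polynomial length. This gives the running time, and the last statement follows from Lemma 3.2. ■

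## 4.3 Exact Algorithms

With $\varepsilon=\Delta=0$, Lemma 4.1 shows that the algorithm is exact whenever $G$ contains every $I^*_{it}$ and $z^Q\in\Theta(Q)$ for every regular box $Q$. This does not require uniform capacities.

**Corollary 4.4** *Given a numbering of spread $w$, the problem with arbitrary integer capacities $C_t$ can be solved exactly in time $(n+D)^{O(w)}$.*

**Proof:** Section 3 and Lemma 4.1 hold with $C_t$ in place of $C$. Take $G=\{0,\dots,D\}$, and test all integer vectors with entries in $[-D,D]$. ■

We return to uniform capacities, and consider an almost total ranking, numbered as in the definition. By adding an item without demand if necessary, we may assume that $N\ge2$. Then $F_k=\{1,\dots,k\}$ for $k\ge2$, so the spread is at most 2.

Let $J_{kt}=\sum_{i\le k}I^*_{it}$. Let $R$ consist of the numbers
$$\pm\Big(\sum_{i\le k}d_i(s,t]-lC\Big)\qquad\text{and}\qquad\pm\big(d_k(s,t]-lC\big)$$
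for $1\le k\le N$, $0\le s\le t\le T$ and $0\le l\le T$. This set has polynomial size and contains 0.

**Lemma 4.5** *For an almost total ranking, every $J_{kt}$ is a sum of three elements of $R$.*

**Proof:** First let $k\ge2$, and let $b\ge t$ be the first index with $J_{kb}=0$. By Lemma 3.1(a) and (b), every order in $(t,b]$ consists of exactly $C$ units of items $1,\dots,k$. Summing (2) gives $J_{kt}\in R$.

It remains to treat $J_{1t}=I^*_{1t}$. Call $t$ *plain* if $I^*_{1t}=0$ or $I^*_{2t}=0$. For plain $t$, each of the two inventories is $0$ or $J_{2t}$, and so it lies in $R$.

If $t$ is not plain, let $e<t<f$ be the nearest plain indices. They exist because $0$ and $T$ are plain. By Lemma 3.1(c), at most one order in $(e,f]$ contains both items 1 and 2. By parts (a) and (b), every order in $(e+1,f]$ consists of exactly $C$ units of these two items.

*Case 1: No order in $(t,f]$ contains both items.* Then $x^*_{1s}\in\{0,C\}$ for $s\in(t,f]$. Hence $I^*_{1t}=I^*_{1f}+(d_1(t,f]-lC)$ for some $l$, which is a sum of two elements of $R$.

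*Case 2: No order in $(e,t]$ contains both items.* Let $i\in\{1,2\}$ be an item that is not ordered in period $e+1$. Then $x^*_{is}\in\{0,C\}$ for $s\in(e,t]$, so $I^*_{it}=I^*_{ie}-(d_i(e,t]-lC)$ for some $l$. If $i=1$, we are done. If $i=2$, use $I^*_{1t}=J_{2t}-I^*_{2t}$. ■

**Theorem 4.6** *Instances with a uniform capacity that obey an almost total ranking can be solved in polynomial time. These include all instances with two items.*

**Proof:** By Lemma 4.5, $I^*_{it}=J_{it}-J_{i-1,t}$ is a sum of six elements of $R$, where $J_{0t}=0$. Let $G$ be the set of all nonnegative such sums.

A regular box $Q=(k,a,b)$ has at most five terminals. At an item terminal, $z^Q$ equals $I^*_{ib}$, $-I^*_{i,a-1}$ or their sum. At $o_a$ it equals
$$\sum_{j>k}x^*_{ja}=\sum_{j>k}d_{ja}+(J_{Na}-J_{ka})-(J_{N,a-1}-J_{k,a-1}).$$
Each coordinate thus lies in an explicit set of polynomial size. Let $\Theta(Q)$ be the product of these sets, and apply Lemma 4.1 with $\varepsilon=\Delta=0$. ■

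## 4.4 The Classification

**Theorem 4.7** *Consider the problem (1)–(4), and let $\mathcal P$ be a set of rankings that is closed under renaming and deleting items.*

*(a) If every ranking in $\mathcal P$ is almost total, then $LS(\mathcal P)$ is polynomially solvable. Otherwise it is NP-hard, even with three items.*

*(b) If for some $m$ no ranking in $\mathcal P$ has an $m$-biclique, then $LS(\mathcal P)$ has an FPTAS. Otherwise it is strongly NP-hard, even with $C=3$, and it has no FPTAS unless P = NP.*

**Proof:** The algorithms are given by Theorems 4.6 and 4.3.

For the hardness in (a), suppose first that in some ranking both members of every incomparable pair are above all remaining items. There cannot be two such pairs. Indeed, each would have a member outside the other, and these two members would be above one another. Such a ranking is therefore almost total.

Hence a ranking that is not almost total has incomparable items $i,j$ and a third item $l$ that is not below $j$, say. If $l$ is not below $i$ either, the relations among the three items form a subset of $\{l\succ i,\ l\succ j\}$. If $i\succ l$, transitivity excludes $l\succ j$, and the relations form a subset of $\{i\succ l,\ i\succ j\}$. In both cases the instances of Theorem 2.2 obey this three-item ranking, which belongs to $\mathcal P$.

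For the hardness in (b), suppose that $\mathcal P$ contains arbitrarily large bicliques. Each side of an $m^2$-biclique contains a chain or an antichain of size $m$. Thus $\mathcal P$ contains a ranking that consists of two mutually incomparable sets of size $m$, each a chain or an antichain. One of the three possible types occurs for infinitely many $m$, and hence, by deleting items, for all $m$. Pad the two families of Theorem 2.1 to equal size with copies of items that have no demand. The resulting instance obeys a ranking of that type. Its optimal cost is a polynomially bounded integer, so an FPTAS would determine it in polynomial time. ■

# 5 Conclusions

We have determined how much of the monotonicity assumption on holding costs is needed in multi-item lot-sizing with a uniform hard capacity. Unless P = NP, exact optimization needs every comparison except the one between the two most expensive items. An FPTAS needs only the absence of large bicliques.

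The exponents of our algorithms are large, and we have not tried to make them practical. A fast algorithm for two items, or a small extended formulation in the style of [2], would be useful.

For nonuniform capacities, Lemma 3.2, Corollary 4.4 and Theorem 4.7(b) show that bicliques still mark the boundary between pseudo-polynomial solvability and strong NP-hardness. Our FPTAS does not extend to that setting, because (7) relies on the capacity of a set of orders taking only $T+1$ values. Whether the same classes admit an FPTAS there remains open.
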